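# PERFECT SIMULATION OF AUTO-MODELS UNDER A SPECTRAL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lower and upper processes that bound each component separately cannot profit from cancellation between interactions of opposite signs. We replace them by a Euclidean ball and obtain perfect simulation of every auto-model that satisfies a spectral condition of Bauerschmidt–Bodineau type, on any graph. If the condition holds with a known fixed margin and second moments are polynomially bounded, a model of dimension $n$ needs on average $O(\log^2 n)$ matrix–vector products and $O(\log n)$ sweeps of single-site operations. For Ising models whose interaction matrix has its spectrum in a given interval of fixed length less than one, this gives exact samples from fair coin tosses in nearly linear expected time. The constant one cannot be increased unless NP = RP. For conditional auto-regressions the condition is just positive definiteness, arbitrary log-concave single-site likelihoods may be included, and the number of products is linear in the condition number up to logarithms. We also simulate logistic regression posteriors with a standard normal prior exactly, with a number of passes through the data that is polynomial in the norm of the design matrix and polylogarithmic in its size.

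**Keywords:** Auto-models; conditional auto-regression; coupling from the past; exact simulation; Ising model; latent Gaussian model; spin glass.

AMS 2020 MATHEMATICS SUBJECT CLASSIFICATION: 65C05, 62M30, 60K35, 68W20.

## 1 Introduction

Møller (1999) carried coupling from the past (CFTP; Propp and Wilson (1996)) over to the auto-models of Besag (1974). When the interactions have both signs, his lower and upper processes put each neighbour at the least favourable end of its interval, as do bounding chains in general (Huber (2004)). He left the conditional auto-regression open, and asked whether his treatment of the auto-gamma model could be useful for other continuous distributions. Wilson (2000) settled the attractive auto-regression; see also Philippe and Robert (2003) for truncated normal distributions and Faipeur (2024) for weak interactions on an infinite lattice. With both signs present, however, the two processes may drift apart even in a well-conditioned Gaussian model (Section 3.3).

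For approximate simulation it is by now understood that the spectrum of the interaction matrix is what matters. Suppose that the eigenvalues for an Ising model on $k$ sites lie in an interval of fixed length $\gamma$. If $\gamma<1$, there is a uniform logarithmic Sobolev inequality (Bauerschmidt and Bodineau (2019)), the Gibbs sampler mixes in $O(\log k)$ sweeps (Eldan, Koehler and Zeitouni (2022); Anari et al. (2022)), and there are fast parallel samplers (Chen et al. (2025)). If $\gamma>1$, approximate simulation in polynomial time is impossible in general unless NP = RP (Galanis, Kalavasis and Kandiros (2024)). For log-concave targets the corresponding parameter is the condition number (Ascolani, Lavenant and Zanella (2024)).

Perfect simulation has lagged behind. In spin glasses the usual couplings can fail where the sampler mixes well (Bernard, Chanal and Krauth (2010); for bounding chains see Péron and Budzynski (2026)). The recent exact local samplers [23, 24] are built on tree uniqueness or coupling independence, which control sums of absolute influences. For the whole range $\gamma<1$ the best result known to us is the general reduction of Göbel et al. (2024). It runs the Gibbs sampler for order $k$ sweeps, so that an exponentially expensive correction is needed only with exponentially small probability.

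In this paper the gap is closed up to logarithmic factors. Theorem 1 treats all auto-models, discrete or continuous, that satisfy the spectral condition (2)–(3) below, and counts matrix–vector products and single-site operations. For Ising models with fixed $\gamma<1$ and a given spectral interval, the expected number of bit operations is nearly linear in the size of the input (Corollary 1). This covers the Sherrington–Kirkpatrick model at inverse temperature below $1/4$, with high probability over the couplings. Theorem 2 treats every proper conditional auto-regression with log-concave single-site likelihoods, at a cost governed by the condition number. Theorem 3 treats logistic regression with a standard normal prior, at a cost governed by the norm of the design matrix.

The plan is that of Møller's auto-gamma algorithm: find updates that bring all paths close together for every value of the random input (compare Diaconis and Freedman (1999)). Several ingredients are borrowed. The Gaussian auxiliary field is the Hubbard–Stratonovich field, used by Bauerschmidt and Bodineau and, for sampling, by Martens and Sutskever (2010). The resulting Gibbs sampler is a relative of the proximal sampler of Lee, Shen and Tian (2021), which is known to contract in Wasserstein distance for strongly log-concave targets. The single-site map is the heat flow map of Kim and Milman (2012). The first and last steps, an independence sampler and a random rounding, come from Murdoch (2000) and Wilson (2000). The new point is that the sites can be smoothed without changing the law of the field. The sampler then becomes a sure contraction in Euclidean norm throughout the spectral range, even if the sites are discrete.

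The method does not replace sandwiching. In particular, it does not cover general auto-Poisson or auto-gamma models.

## 2 Auto-models with interactions of both signs

Let $X=(X_1,\ldots,X_k)$, where $X_i\in\mathbf R^{n_i}$ and $n=\sum n_i$, have the target distribution
$$\pi(dx)\propto\exp(x^TMx/2)\,\nu(dx),\qquad \nu=\nu_1\otimes\cdots\otimes\nu_k. \tag{1}$$
Here $M$ is symmetric, and the $\nu_i$ are probability measures with everywhere finite Laplace transforms. Write $\nu_i^{h,t}$ for the probability measure proportional to $\exp(h\cdot x-t|x|^2/2)\nu_i(dx)$, and $m_i(h,t)$ for its mean. For $h\in\mathbf R^n$ put $\nu^h=\bigotimes_i\nu_i^{h_i,0}$. The *spectral condition* is that
$$\mathrm{Cov}(\nu_i^{h,t})\preceq I\quad\text{for all } i,\ h \text{ and } t\ge0, \tag{2}$$
$$0\preceq M\preceq(1-\delta)I\quad\text{for some }\delta\in(0,1). \tag{3}$$
In checking it one may rescale the components and move diagonal terms between $M$ and the $\nu_i$. We assume that $\delta$ is known, together with a number $A\ge(\int|x|^2d\nu)^{1/2}$, and we set
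$$\Lambda=\log(n(2+A)/\delta).$$

Replacing $M$ by $M+\delta I/2$ and $\nu_i$ by $\nu_i^{0,\delta/2}$ leaves $\pi$ unchanged. It preserves (2), and it does not increase second moments, since the weight decreases in $|x|$. After halving $\delta$ we may therefore assume that
$$\eta I\preceq M\preceq(1-\delta)I,\qquad\eta=\delta.$$
The separate symbol $\eta$ is kept for Section 3.

Let $\Psi(h)=\log\int e^{h\cdot x}\nu(dx)$. By (2), $\Psi(h)\le A|h|+|h|^2/2$. Hence $\int e^{c|x|^2/2}d\nu<\infty$ for $c<1$, and both $\pi$ and
$$\mu(dh)\propto\exp(-h^TM^{-1}h/2+\Psi(h))\,dh$$
are well defined. They are the two marginals of the measure proportional to $\exp(-h^TM^{-1}h/2+h\cdot x)\nu(dx)dh$, whose conditional distributions are
$$H\mid X=x\ \sim\ \mathcal N(Mx,M),\qquad X\mid H=h\ \sim\ \nu^h. \tag{4}$$

Now let $s\ge 0$, and repeat the construction with $\nu$ replaced by the convolution $\nu*\mathcal N(0,sI)$ and $M$ replaced by
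$$P=(M^{-1}+sI)^{-1}.$$
Both $\Psi(h)$ and $h^TM^{-1}h/2$ increase by $s|h|^2/2$, so *the law of $H$ is still $\mu$*. Calling the smoothed variable $W$, we have
$$H\mid W=w\ \sim\ \mathcal N(Pw,P),\qquad W\mid H=h\ \sim\ \nu^h*\mathcal N(sh,sI). \tag{5}$$

In this section $s=2/\delta$. To generate $W_i$ we use a standard normal vector $\xi\in\mathbf R^{n_i}$ and the map
$$G_i(h,\xi)=sh+\sqrt s\,z(1/\sqrt s),\qquad z'(u)=m_i(h+uz(u),u^2),\quad z(0)=\xi. \tag{6}$$
By (2), the differential equation has a globally Lipschitz right-hand side. Let $G=(G_1,\ldots,G_k)$. It will be seen that for a scalar site (6) is simply generation by inversion.

A *site operation* is an evaluation of $G_i$ or a draw from some $\nu_i^{h,t}$ with $t>-1$. A *sweep* is one site operation for each $i$, and a *product* is a multiplication of a vector by $M$. The remaining work will be $O(n)$ arithmetic operations and standard random variates per product or sweep. Bit operations are counted in Section 2.3.

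### 2.1 Perfect simulation algorithm (auto-models)

Set
$$\rho=1-\delta^2/8,\qquad\sigma^2=\frac1{2(s+1/\eta)},\qquad\epsilon=\frac{\sigma}{8n},$$
so that $P\succeq2\sigma^2I$. Let $T$ be the least positive integer with
$$20\,\rho^T\delta^{-3/2}(A+\sqrt n)\le\epsilon. \tag{7}$$
Thus $T=O(\Lambda/(1-\rho))$. We define a random map $x\mapsto F(x)$ in four steps. All variates are independent, and the $\xi_t$ and $\zeta_t$ are standard normal in $\mathbf R^n$.

(a) Put $c=1-\delta/2$ and $q(x)=x^T(cI-M)x$. Draw $D$ from $\bigotimes_i\nu_i^{0,-c}$ and $V$ uniformly on $(0,1)$. Set $x'=D$ if $2\log V\le q(x)-q(D)$, and $x'=x$ otherwise.

(b) Set $h_0=Mx'+M^{1/2}\zeta_0$ and
$$h_t=P\,G(h_{t-1},\xi_t)+P_t^{1/2}\zeta_t,\qquad t=1,\ldots,T, \tag{8}$$
where $P_t=P$ for $t<T$ and $P_T=P-\sigma^2I$.

(c) For $j=1,\ldots,n$ draw $V_j$ uniformly on $(0,1)$ and $\omega_j$ from the $\chi$ distribution with three degrees of freedom. For $y\in\mathbf R^n$, let $[y]$ be obtained by rounding each $y_j$ to the nearest point of the grid $2\sigma\omega_j(\mathbf Z+V_j)$, upwards in case of a tie.

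(d) Generate $F(x)$ from $\nu^{[h_T]}$, as a function of $[h_T]$ and fresh uniform variates.

Let $c_0,\ldots,c_T$ be the path in (b) with $x'=0$, and put $R=(2/\delta)^{1/2}|D|$. Without looking at the variates in (c), compute a vector $\hat c$ with $|\hat c-c_T|\le\epsilon$. Let $L$ and $U$ be obtained by subtracting and adding $2\epsilon$ in each coordinate of $\hat c$. We say that $F$ *passes the test* if
$$\rho^TR\le\epsilon\quad\text{and}\quad[L]=[U].$$

The *perfect simulation algorithm* generates independent copies $F_0,F_1,\ldots$ of $F$, where $F_j$ acts at time $-j$, until one of them, $F_N$ say, passes the test. It returns
$$Y=F_0\circ F_1\circ\cdots\circ F_N(0).$$

### 2.2 Theoretical results (auto-models)

**Proposition 1** *The random map $F$ preserves $\pi$. For every input $x$ we have the sandwiching property*
$$|h_t-c_t|\le\rho^tR,\qquad t=0,\ldots,T. \tag{9}$$
*If $F$ passes the test it is constant, and it passes with probability at least $1/2$.*

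Proof: *Invariance.* Fix $i$ and $h$. Let $X_i\sim\nu_i^{h,0}$ be independent of $\xi$, and put $Z_u=uX_i+\xi$. Given $Z_u=z$, the law of $X_i$ is $\nu_i^{h+uz,u^2}$. So for smooth $\varphi$ of compact support,
$$\frac d{du}E\varphi(Z_u)=E\big[\nabla\varphi(Z_u)\cdot m_i(h+uZ_u,u^2)\big].$$
This is the continuity equation for the velocity field in (6). On bounded time intervals the field is continuous, uniformly Lipschitz in $z$, and integrable under the laws of $Z_u$. Under these conditions the laws are transported by the flow (Ambrosio, Gigli and Savaré (2008, Proposition 8.1.8)). Thus $z(u)$ has the law of $Z_u$, and $G(h,\xi)$ has the second distribution in (5). If $n_i=1$ the flow is increasing in $\xi$, so $G_i(h,\xi)$ is the $\Phi(\xi)$-quantile of $\nu_i^{h,0}*\mathcal N(sh,s)$, where $\Phi$ is the standard normal distribution function.

For fixed $y$ and given $\omega_j$, the error $[y]_j-y_j$ is uniform on $(-\sigma\omega_j,\sigma\omega_j)$. A coordinate of a uniform point on the unit sphere in $\mathbf R^3$ is uniform on $(-1,1)$, so $[y]\sim\mathcal N(y,\sigma^2I)$. The rounding therefore restores the variance omitted from $P_T$.

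Step (a) is a Metropolis–Hastings update for $\pi$, since the density of $\pi$ with respect to the proposal is proportional to $e^{-q/2}$. Hence if $x\sim\pi$, then $x'\sim\pi$, and $h_0\sim\mu$ by (4). Next $[h_T]\sim\mu$ by (5), and finally $F(x)\sim\pi$ by (4).

*Sandwiching.* We have $\delta|x|^2/2\le q(x)\le|x|^2$. The proposal is accepted whenever $q(x)\ge q(D)$, so always $q(x')\le q(D)$. Hence $|x'|\le R$, which gives (9) for $t=0$.

Let $\Delta(u)$ be the distance between two solutions of (6) with the same $\xi$ and parameters $h,h'$. The derivative of $m_i(\cdot,t)$ is a covariance matrix, so by (2),
$$\Delta(u)\le\int_0^u\big(|h-h'|+v\Delta(v)\big)dv.$$
Gronwall's inequality gives $\Delta(u)\le ue^{u^2/2}|h-h'|$. Thus each $G_i(\cdot,\xi)$, and hence $G(\cdot,\xi)$, has Lipschitz constant at most $s+e^{1/(2s)}\le s+1+\delta/2$. On the other hand $\|P\|\le1/(s+1+\delta)$, and $s+1+\delta\le4/\delta$. Consequently
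$$|PG(h,\xi)-PG(h',\xi)|\le\rho\,|h-h'|\quad\text{for all }h,h',\xi, \tag{10}$$
and (9) follows by induction.

*The test.* If it is passed, then $L\le h_T\le U$ coordinatewise for every $x$. Rounding is monotone, so $[h_T]=[L]$ and $F$ is constant.

Since $E\omega_j^{-1}=\sqrt{2/\pi}<1$, a given interval of length $l$ contains a jump of the $j$th rounding with probability at most $l/(2\sigma)$. So $[L]\ne[U]$ with probability at most $2n\epsilon/\sigma=1/4$.

It remains to bound $R$. Apply (4) with $cI$ in place of $M$. Then $D\mid H\sim\nu^H$, where $H$ has density proportional to $\exp(-|h|^2/(2c)+\Psi(h))$. As $|\nabla\Psi(h)|\le A+|h|$, integration by parts gives
$$n=E\big[H\cdot(H/c-\nabla\Psi(H))\big]\ge(\delta/2)E|H|^2-A\,E|H|.$$
Hence $(E|H|^2)^{1/2}\le2(A+\sqrt n)/\delta$, and by (2),
$$E|D|\le A+E|H|+\sqrt n\le3(A+\sqrt n)/\delta.$$
Thus $ER\le5\delta^{-3/2}(A+\sqrt n)$. By (7) and Markov's inequality, $\rho^TR>\epsilon$ with probability at most $1/4$. ∎

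The matrices in (b) are never computed. Because of the rounding, approximations with known error bounds determine $F(x)$ exactly.

**Proposition 2** *Let $x$ be $0$, or a draw from $\pi$ independent of $F$. The test and the exact value $F(x)$ can be computed in a random number of passes, each consisting of $O(T)$ sweeps and $O(Tb/\eta)$ products. The vectors involved have norm at most $2^b$, and the products and values of $G$ are needed only to $b$ binary places. The number of passes has a geometric tail with absolute constants, and the random integer $b$ satisfies $Eb^d=O(\Lambda^d)$ for each fixed $d$.*

Proof: With $p(z)=z/(1+sz)$, the matrices needed besides $M$ are $f(M)$, where $f$ is one of $z^{1/2}$, $p$, $p^{1/2}$ and $(p-\sigma^2)^{1/2}$. The only zero of $p-\sigma^2$ is $(s+2/\eta)^{-1}\le\eta/2$. So each $f$ is analytic in the disc $|z-1|<1-\eta/2$, and $|f|\le2$ there. By Cauchy's estimate,
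$$f(M)=\sum_{j\ge0}a_jC^j,\qquad|a_j|\le2,\qquad C=\frac{I-M}{1-\eta/2},\qquad\|C\|\le1-\eta/2.$$
If $|v|\le2^b$ and $b\ge\Lambda$, then $O(b/\eta)$ terms give $f(M)v$ to within $2^{-b}$. Since $C$ is a contraction, it suffices to carry out each product to $O(b)$ places.

Put
$$S=2+|x|+R+|\zeta_0|+\sum_{t=1}^T\big(|G(0,\xi_t)|+|\zeta_t|\big).$$
By (10), any vector within distance 1 of some $h_t$ or $c_t$ has norm at most $S$. Its image under any $G(\cdot,\xi_t)$ has norm at most $(s+3)S$. Also by (10), errors made in successive steps of (8) at most add up. Hence one pass with $b=O(j+\Lambda+\log S)$ gives $c_T$ or $h_T$ to within $\epsilon2^{-j}$. The precision required in each step is read off from the norms of the vectors at hand.

We have $E|G(0,\xi_t)|\le A+\sqrt{sn}$. Also $E|x|\le ER$, because (a) preserves $\pi$ and $|x'|\le R$. So $ES\le e^{O(\Lambda)}$, and $E(\log S)^d=O(\Lambda^d)$.

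The test needs one pass with $j=0$. To evaluate $F(x)$, first compute $q(x)-q(D)$ to within $2^{-j}$ for $j=0,1,\ldots$, until the comparison in (a) is decided. Then compute $h_T$ to within $\epsilon2^{-j}$ for $j=0,1,\ldots$, until its rounding is decided. In both cases stage $j$ fails with probability $O(2^{-j})$. In the first this holds because $\log V$ has a bounded density, and in the second by the bound on jumps in the proof of Proposition 1. Take for $b$ the largest precision used. ∎

**Theorem 1** *Suppose that (1) satisfies (2)–(3), with $\delta$ and $A$ known. With probability one the algorithm terminates, and $Y$ follows $\pi$ exactly. It uses on average $O(\delta^{-2}\Lambda)$ sweeps and $O(\delta^{-3}\Lambda^2)$ products, with absolute constants.*

Proof: By Proposition 1, $N\ge j$ with probability at most $2^{-j}$. Let $X\sim\pi$ be independent of the maps. Then $F_0\circ\cdots\circ F_j(X)$ follows $\pi$, and it equals $Y$ when $j\ge N$. Letting $j\to\infty$ gives $Y\sim\pi$.

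Work is done on $F_j$ only if $N\ge j$, an event determined by $F_0,\ldots,F_{j-1}$. That work is the test and one evaluation, either at $0$ or at the output of the algorithm applied to $F_{j+1},F_{j+2},\ldots$. This output follows $\pi$ and is independent of $F_0,\ldots,F_j$. By Proposition 2 and the Cauchy–Schwarz inequality, the expected work on $F_j$ is at most $2^{-j}$ times $O(T)$ sweeps and $O(T\Lambda/\eta)$ products. Sum over $j$, and insert $T=O(\delta^{-2}\Lambda)$ and $\eta=\delta$. ∎

*Remarks:* The smoothing is essential for discrete sites. Without it, inversion is a step function of the field. A small discrepancy $a$ then causes a jump with probability of order $a$, which raises the mean square discrepancy from $a^2$ to order $a$. Note also that the sites within a sweep do not interact, so both sweeps and products can be carried out in parallel.

For scalar sites, (2) need only be checked on the natural exponential family.

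**Lemma 1** *If $n_i=1$ and $\nu_i^{h,0}$ has variance at most 1 for all $h$, then so has $\nu_i^{h,t}$ for all $h$ and $t\ge0$.*

Proof: The function $m_i(\cdot,0)$ is continuous and nondecreasing, so there is a $g$ with $g+tm_i(g,0)=h$. Put $a=m_i(g,0)$. Then $\nu_i^{h,t}$ is $\nu_i^{g,0}$ reweighted by $\exp(-t(x-a)^2/2)$. This weight decreases in $(x-a)^2$, so it cannot increase the mean of $(x-a)^2$, which was at most 1. ∎

### 2.3 Comments and examples (auto-models)

(i) Consider the *Ising* or *auto-logistic model*
$$\pi(x)\propto\exp\Big(x^TJx/2+\sum_i\beta_ix_i\Big),\qquad x\in\{-1,1\}^k,$$
where the symmetric matrix $J$ is given by a list of its $e$ nonzero entries. Assume that all input numbers are polynomially bounded in $k$, and available to $b$ places in time polynomial in $b+\log k$.

**Corollary 1** *Given $a$ and $\delta\in(0,1)$ with $aI\preceq J\preceq(a+1-\delta)I$, an exact sample from $\pi$ can be generated from fair coin tosses with an expected number of bit operations at most*
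$$\delta^{-3}(k+e)\,(\log(3k/\delta))^{O(1)}.$$

Proof: Take $M=J-aI$, $\nu_i(x)\propto e^{\beta_ix}$ and $A=\sqrt k$. Since $x_i^2=1$, (1)–(3) hold. Put $r=s^{-1/2}\le1$ and $w=\nu_i^{h,0}(\{1\})$. The value $z=z(r)$ in (6) is the solution of
$$w\Phi(z-r)+(1-w)\Phi(z+r)=\Phi(\xi),\qquad|z-\xi|\le r.$$
In this range the derivative of the left side is at least $\Phi'(|\xi|+2)$. So bisection gives $G_i$ to $b$ places in time polynomial in $b+\Lambda+|\xi|$.

Generate every variate by inversion from a uniform number $u$ whose digits are drawn when needed. The cost is polynomial in the precision and in $-\log(u(1-u))$. Each remaining decision, in (a), (c) and (d), compares a uniform number with thresholds independent of it. So the number of further places it needs has a geometric tail. The maxima of all these quantities over one map have $d$th moments $O(\Lambda^d)$. The claim follows from Proposition 2 and Hölder's inequality, as in the proof of Theorem 1. ∎

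The range of the corollary is best possible in terms of the length of the interval. For any fixed length greater than one, stopping an exact sampler of polynomial expected time would give a polynomial-time approximate sampler. By Galanis, Kalavasis and Kandiros (2024), this would imply NP = RP.

(ii) In the *Sherrington–Kirkpatrick model*, the $J_{ij}$ with $i<j$ are independent $\mathcal N(0,\beta^2/k)$ and $J_{ii}=0$. The norm of $J$ tends to $2\beta$ in probability. So for fixed $\beta<1/4$ the hypothesis of Corollary 1 holds with probability tending to one. When it does, the expected time is $k^2(\log k)^{O(1)}$, which up to logarithms is the time needed to read $J$.

Compare the mixed-sign sandwich of Møller (1999, Section 2.3), in zero field. While the lower and upper processes differ everywhere, an update makes them agree at $i$ with probability $2/(1+\exp(2\sum_j|J_{ij}|))$. With high probability all these row sums exceed $\beta\sqrt k/2$. So for every fixed $\beta>0$, at least $e^{\beta\sqrt k}/2$ updates are needed on average before the processes agree at a single site.

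(iii) For the *auto-binomial model* with indices $r_i$ and interactions $\beta_{ij}$, use the variables $2x_i/\sqrt{r_i}$. They have variance at most 1 under every binomial law with index $r_i$. Their interaction matrix is $J_{ij}=\beta_{ij}\sqrt{r_ir_j}/4$, with zero diagonal, so its least eigenvalue $a$ is nonpositive. Put $M=J-aI$ and absorb the factor $e^{ax^2/2}$ into $\nu_i$. By Lemma 1, Theorem 1 applies whenever the spectrum of $J$ has length less than 1.

For the *Potts model* with interactions $J_{ij}\mathbf 1_{[x_i=x_j]}$, $i<j$, represent the colours by the standard basis vectors. A unit linear functional then has range at most $\sqrt2$, and hence variance at most $1/2$. So Theorem 1 applies when the spectrum of $J$ has length less than 2, for any number of colours.

## 3 Perfect simulation of conditional auto-regressions

A conditional auto-regression specifies that $X_i$ given the other components is normal, with mean $(\beta_i-\sum_{j\ne i}Q_{ij}x_j)/Q_{ii}$ and variance $1/Q_{ii}$. For symmetric $Q$, a joint distribution exists precisely when $Q$ is positive definite. We consider more generally the densities
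$$f(x)\propto\exp(-x^TQx/2)\prod_{i=1}^k\ell_i(x_i),\qquad x\in\mathbf R^k, \tag{11}$$
where each $\ell_i\ge0$ is log-concave and not almost everywhere zero. The auto-regression itself has $\ell_i(x)=e^{\beta_ix}$. No smoothness is required of the $\ell_i$, and there is no restriction on the signs or the number of the nonzero $Q_{ij}$.

Suppose that positive lower and upper bounds on the eigenvalues of $Q$ are known, with ratio $\kappa$. After a change of scale,
$$I/(2\kappa)\preceq Q\preceq I/2.$$
Then (11) has the form (1) with $M=I-Q$ and $\nu_i(dx)\propto e^{-x^2/2}\ell_i(x)dx$. Let $A$ be as before.

### 3.1 Perfect simulation algorithm (conditional auto-regressions)

No smoothing is needed. Use the algorithm of Section 2.1 with
$$s=0,\qquad P=M,\qquad\eta=1/2,\qquad\delta=1/(2\kappa),\qquad\rho=1-\delta,$$
and let $G_i(h,\xi)$ be the $\Phi(\xi)$-quantile of the density proportional to $e^{hx-x^2/2}\ell_i(x)$. Every site operation is now an inversion of a univariate log-concave distribution.

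### 3.2 Theoretical results (conditional auto-regressions)

The first inequality below is the monotonicity in Lemma 1 of Møller (1999). The second one gives the contraction.

**Proposition 3** *For $a\ge0$ we have $0\le G_i(h+a,\xi)-G_i(h,\xi)\le a$.*

Proof: The likelihood ratio of $\nu_i^{h+a,0}$ to $\nu_i^{h,0}$ is increasing, which gives the first inequality. The translate of $\nu_i^{h,0}$ by $a$ has density proportional to $e^{(h+a)x-x^2/2}\ell_i(x-a)$. By log-concavity,
$$\ell_i(x-a)\ell_i(y)\le\ell_i(y-a)\ell_i(x)\quad\text{for }x\le y.$$
So the translate dominates $\nu_i^{h+a,0}$ in the likelihood ratio order, and its quantiles are at least as large. ∎

**Theorem 2** *Let $Q$ be positive definite and the $\ell_i$ log-concave, with $\kappa$ and $A$ known. The algorithm of Section 3.1 terminates with probability one and returns an exact sample from (11). It uses on average $O(\kappa\Lambda)$ sweeps and $O(\kappa\Lambda^2)$ products with $Q$, where $\Lambda=\log(2k\kappa(2+A))$.*

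Proof: Integrating Proposition 3 over $\xi$ shows that $m_i(\cdot,0)$ is 1-Lipschitz. Its derivative is the variance, so (2) holds by Lemma 1. The proofs in Section 2.2 use only three properties of $G$: it has the law in (5), its Lipschitz constant is at most $s+2$, and (10) holds. These follow here from the definition, Proposition 3 and $\|M\|\le\rho$. The bounds of $O(T)$ sweeps and $O(T\Lambda/\eta)$ products therefore remain valid, now with $T=O(\kappa\Lambda)$ and $\eta=1/2$. ∎

In regression the likelihood acts on linear combinations of the parameters, so the posterior is not of the form (11). If the likelihood is smooth enough, one rejection step bridges the difference.

**Theorem 3** *Let $B$ be a $k\times p$ matrix with rows $B_i$, and let $\kappa\ge\max(1,\|B\|^2)$ be known. Let the $\ell_i$ be positive, smooth and log-concave, with*
$$|\ell_i^{(j)}|\le j!\,\ell_i\quad\text{for all }j\ge1. \tag{12}$$
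*Then the density proportional to $e^{-|\theta|^2/2}\prod_i\ell_i(B_i\theta)$ on $\mathbf R^p$ can be simulated exactly. This takes on average at most $\kappa^4(\log(3kp\kappa))^{O(1)}$ products with $B$ or $B^T$, and as many sweeps of univariate draws, quantiles and integrals.*

Proof: Drop the index $i$. For an integer $d\ge1$ put $\tau=1/(4d)$ and
$$g_v=\sum_{j<d}\frac{(-v/2)^j}{j!}\,\ell^{(2j)},\qquad0\le v\le\tau.$$
By (12), $|g_\tau-\ell|\le\sum_{1\le j<d}(\tau j)^j\ell\le\ell/3$, so $g_\tau>0$. Let $\phi_v$ be the $\mathcal N(0,v)$ density and $\tilde\ell=g_\tau*\phi_\tau$. By the heat equation the sum telescopes:
$$\frac{\partial}{\partial v}(g_v*\phi_v)=\frac{(-v/2)^{d-1}}{2(d-1)!}\,\ell^{(2d)}*\phi_v.$$
From $|\ell'|\le\ell$ we get $\ell(x+y)\le e^{|y|}\ell(x)$. This justifies the differentiation and gives $\ell*\phi_v\le3\ell$. Integrating over $v$, we find for $j=0,1,2$ that
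$$|\tilde\ell^{(j)}-\ell^{(j)}|\le3(\tau/2)^d\frac{(2d+2)!}{d!}\,\ell\le\alpha\ell,\qquad\alpha=3(2d+2)^24^{-d}.$$
If $\alpha\le1/4$, then (12) and log-concavity give $(\log\tilde\ell)''\le C_0\alpha$ for an absolute constant $C_0$. Choose $d=O(\log(3k\kappa))$ so that $\alpha\le\min\{1/(4k),1/(2C_0\kappa)\}$.

Consider the joint density on $\mathbf R^p\times\mathbf R^k$ proportional to
$$\exp\big(-|\theta|^2/2-|x-B\theta/\sqrt\tau|^2/2\big)\prod_ig_{i,\tau}(\sqrt\tau\,x_i).$$
Its $\theta$-marginal is the target with $\tilde\ell_i$ in place of $\ell_i$. Its $x$-marginal has the form (1), with
$$M=I-\tau(BB^T+\tau I)^{-1},\qquad\nu_i(dx)\propto e^{-x^2/2}g_{i,\tau}(\sqrt\tau\,x)dx,$$
and we may take $A=O(\sqrt k)$. The cumulant function of $\nu_i$ is $h^2/2+\log\tilde\ell_i(\sqrt\tau h)$ plus a constant. So all $\nu_i^{h,0}$ have variance at most $1+\tau/(2\kappa)$, while $0\preceq M\preceq(1+\tau/\kappa)^{-1}I$. After rescaling, Lemma 1 gives (2)–(3) with $\delta=\tau/(4\kappa)$.

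Draw $x$ by Theorem 1. By Proposition 2, products with $M$ are needed only to $b$ places. The Neumann series supplies each of them with $O((b+\Lambda)\kappa/\tau)$ products with $BB^T$. Given $x$, the vector $\theta$ is normal with precision $I+B^TB/\tau$, whose condition number is at most $1+\kappa/\tau$. Draw it by Theorem 2. The cost of this draw depends on $x$ only through $\log(2+|x|)$, and $E|x|$ is polynomially bounded.

Finally accept $\theta$ with probability
$$\prod_i(1-\alpha)\,\ell_i(B_i\theta)/\tilde\ell_i(B_i\theta),$$
and start afresh otherwise. This probability lies between $(1-2\alpha)^k\ge1/2$ and 1. So at most two attempts are needed on average, and the accepted value has the target density. ∎

### 3.3 Comments and examples (conditional auto-regressions)

(i) Møller saw the obstacle for the auto-regression in the lack of dominating chains. Step (a) removes that obstacle, but this alone would not suffice. Under Gibbs sampling by inversion, the gap between his upper and lower processes obeys the deterministic Gauss–Seidel recursion with coefficients $|Q_{ij}|/Q_{ii}$. Take $Q=I+K/(2\sqrt k)$, where $K$ is a symmetric Hadamard matrix. The row sums of these coefficients are about $\sqrt k/2$, so for large $k$ any gap that is positive in all coordinates grows geometrically. Yet $\kappa=3$, and for the centred model Theorem 2 needs only $O(\log k)$ sweeps.

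(ii) A purely Gaussian model can of course be simulated by factorizing $Q$. The main use of Theorem 2 is for posteriors with a proper auto-regressive prior and fixed hyperparameters. Examples are Poisson counts with $\ell_i(x)=\exp(y_ix-E_ie^x)$, as in disease mapping and discretized log Gaussian Cox processes, binomial data with a logit or probit link, and Laplace errors. Indicators of intervals give normal distributions truncated to arbitrary boxes.

(iii) The logistic function $\ell(x)=1/(1+e^{-x})$ is log-concave and satisfies (12). Indeed $\ell'=\ell(1-\ell)$, so by induction $\ell^{(j)}$ is a sum of $j!$ terms $\pm\ell^a(1-\ell)^{j+1-a}$ with $1\le a\le j+1$. Theorem 3 thus covers *Bayesian logistic regression*. If $k$ is proportional to $p$ and the covariates are independent $\mathcal N(0,1/p)$, then $\|B\|$ is bounded with high probability. In that case a polylogarithmic number of passes through the data gives an exact posterior sample.
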